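\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{mydef}{Definition}
\newcommand{\X}{\boldsymbol{X}}

\title{Congestion Games on Weighted Undirected Graphs: One Short Convergence Proof for Homogeneous Resources and for Two Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When selfish individuals share resources across a network, one wants to know whether their choices will ever settle. Southwell, Huang and Shou studied this question for finite congestion games on weighted graphs, in which each player uses one resource and payoffs decrease with congestion. Their central theorem says that better response updates always terminate if the graph is undirected and the resources are homogeneous. A second theorem gives the same conclusion on undirected graphs with two resources that need not be homogeneous. We prove both theorems from one observation: around a cycle of states, any two players meet as often as they separate. Each proof takes a few lines, constructs no potential function, and needs only non-increasing payoffs. For the two theorems together, this is the simplest proof we know. For the central theorem alone, it is much shorter than the original proof, but it only matches the classical argument that adds up the weights of congested edges.
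\end{abstract}

\section{Introduction}

Wireless users who choose the same channel interfere with each other, by an amount that depends on where they are. The \emph{graphical congestion game with weighted edges} (GCGWE) of Southwell, Huang and Shou \cite{shs} models such situations. The players are the vertices of a weighted directed graph, and each selects one resource. A player's payoff falls as the total weight of the edges that reach it from other users of its resource grows.

Such a game has the \emph{finite improvement property} if players who take turns to improve their own payoffs cannot go on forever. The result that \cite{shs} calls central, its Theorem 6, establishes this property on undirected graphs with homogeneous resources. Its Theorem 3 does so on undirected graphs with two resources. The two results are proved there with different potential functions, and each needs its own calculation in an appendix.

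In this paper we ask instead how much congestion a player \emph{saves} when it moves. On an undirected graph, the savings around any cycle of states add up to zero. In both classes of games, a cycle of better responses would make the total positive.

Our contributions are as follows. Throughout, games are finite, each player uses one resource, and payoff functions are non-increasing.
\begin{itemize}
\item We prove the central theorem at full strength in one paragraph (Theorem~\ref{hom}).
\item With one more paragraph we obtain the two-resource theorem (Theorem~\ref{two}). The thresholds, the appeal to continuity, the case analysis and the quadratic potential of \cite{shs} all disappear.
\item For completeness, the Appendix gives short proofs, based on known ideas, that pure Nash equilibria exist on directed trees and on directed acyclic graphs. It also decides the two entries marked ``Unknown'' in Table 2 of \cite{shs}.
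\end{itemize}

We fall short in one respect. The central theorem already has a classical proof of about three lines, which we reproduce in Section~\ref{comparison}. Ours is about as simple, and we have not found one that is strictly simpler. The advantage of our argument is that it carries over to two resources without any new construction.

\section{Related Work}

Potential functions for congestion games go back to Rosenthal \cite{ros}. Monderer and Shapley \cite{ms} showed that a game has an exact potential if and only if the movers' payoff changes add up to zero around every closed path. Our identity (\ref{zero}) is their condition with congestion levels in place of payoffs. We verify it directly and do not use their theorem.

The simplest earlier proof we know for homogeneous resources tracks the edges whose two ends use the same resource. This is the standard argument for local search in cut problems and for max $k$-cut games (see, e.g., \cite{hoefer,kpr}). Ahmad, Tekin, Liu, Southwell and Huang \cite[Theorem 2]{atlsh} applied it to congestion games on unweighted graphs.

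For two resources, Milchtaich \cite{mil} proved the finite improvement property on unweighted complete graphs. The weighted proof in \cite{shs} adapts the energy function of Hopfield \cite{hop}. The work closest to ours is that of Liu, Ahmad and Wu \cite{law} (see also \cite{atlsh}), who treated unweighted undirected graphs. They take an improvement cycle, pair each update with a reverse update by the same player, and derive a ``reverse-change inequality''. They finish with a parity analysis of the runs of consecutive updates made by each pair of players.

We take the pairing from them, and the inequality $x+y>W$ in our proof of Theorem~\ref{two} is a weighted form of theirs. What we add is to read this inequality as saying that the two updates save congestion in total. The parity analysis is then unnecessary, and arbitrary weights cause no extra work.

None of the proofs below relies on a cited result.

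\section{The Model}

\subsection{Game Formulation}

A \textbf{GCGWE} consists of:
\begin{itemize}
\item a finite set of players $\mathcal N=\{1,\dots,N\}$ and a finite set of resources $\mathcal R=\{1,\dots,R\}$;
\item for each player $n$, a non-empty set $\mathcal R_n\subseteq\mathcal R$ of available resources;
\item for each $n$ and each $r\in\mathcal R_n$, a non-increasing payoff function $f_n^r:[0,\infty)\to\mathbb R$;
\item a non-negative $N\times N$ matrix $S$ with zero diagonal, where $S_{m,n}$ is the congestion that $m$ causes $n$ when they share a resource.
\end{itemize}
In \cite{shs} the payoff functions must also be continuous and strictly decreasing, so every game considered there is covered here.

A \textbf{state} is a vector $\X\in\prod_n\mathcal R_n$. In state $\X$, the \textbf{congestion level} of player $n$ is
$$c_n(\X)=\sum_{m:\,X_m=X_n}S_{m,n},$$
and its payoff is $f_n^{X_n}(c_n(\X))$.

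The graph $D(S)$ has an edge from $m$ to $n$ whenever $S_{m,n}>0$. The game is \textbf{on an undirected graph} if $S$ is symmetric. It has \textbf{homogeneous resources} if, for each $n$, all the functions $f_n^r$ equal a single function $f_n$. Both $f_n$ and $\mathcal R_n$ may depend on the player.

\subsection{Better Responses and Improvement Cycles}

\begin{mydef}
A \textbf{better response update} is a change of resource by one player, the \textbf{mover}, that strictly increases the mover's payoff. A \textbf{pure Nash equilibrium} is a state that admits no such update.
\end{mydef}

\begin{mydef}
A game has the \textbf{finite improvement property} if its sequences of better response updates have bounded length. Any such sequence, continued for as long as possible, then ends at a pure Nash equilibrium.
\end{mydef}

An \textbf{improvement cycle} is a non-empty sequence of better response updates that ends in the state where it began. If there is no improvement cycle, then no sequence of better response updates repeats a state, so each has fewer than $\prod_n|\mathcal R_n|$ steps. To prove the finite improvement property, it therefore suffices to rule out improvement cycles.

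\section{Results}

We first prove the central theorem, then extend the argument to two resources, and finally compare it with earlier proofs.

The \textbf{saving} of an update is the mover's congestion level just before it, minus the mover's congestion level just after it. Two players \textbf{meet} when they begin to share a resource, and \textbf{separate} when they cease to.

\subsection{GCGWEs with Homogeneous Resources on Undirected Graphs}

\begin{theorem}[{\cite[Theorem 6]{shs}}]\label{hom}
If $S$ is symmetric and the resources are homogeneous, then the GCGWE has the finite improvement property.
\end{theorem}

\emph{Proof:} Suppose there is an improvement cycle. In each update, the mover separates from the users of its old resource and meets the users of its new one, and no other pair meets or separates. So a pair $\{m,n\}$ contributes $+S_{m,n}$ to the saving when it separates and $-S_{m,n}$ when it meets. As $S$ is symmetric, this holds whichever of the two is the mover. The cycle ends where it began, so each pair meets as often as it separates. Hence
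\begin{equation}\label{zero}
\text{the savings around the cycle add up to }0.
\end{equation}
But $f_n$ is non-increasing, so a player $n$ can raise its payoff $f_n(c_n)$ only by lowering $c_n$. Every saving is therefore positive, which contradicts (\ref{zero}). \hfill$\Box$

\subsection{GCGWEs with Two Resources on Undirected Graphs}

When payoffs are resource-specific, a single saving can be negative, because a player may accept more congestion on a resource it prefers. With two resources, however, a round trip always has a positive saving.

\begin{theorem}[{\cite[Theorem 3]{shs}}]\label{two}
If $S$ is symmetric and $R=2$, then the GCGWE has the finite improvement property, even when the payoff functions are player-specific and resource-specific.
\end{theorem}

\emph{Proof:} Suppose there is an improvement cycle. It satisfies (\ref{zero}), whose derivation did not involve the payoff functions. Each player moves from resource $1$ to $2$ as often as from $2$ to $1$, so we can split the updates into pairs of opposite moves by the same player.

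Take one such pair, with mover $n$, and put $W=\sum_m S_{m,n}$. Let $x$ be the congestion level of $n$ just before it leaves resource $1$, and let $y$ be its level just before it leaves resource $2$. As there are only two resources, its levels just after these updates are $W-x$ and $W-y$. The two updates therefore save $2(x+y-W)$ in total. If $x+y\le W$, then
$$f_n^1(x)<f_n^2(W-x)\le f_n^2(y)<f_n^1(W-y)\le f_n^1(x),$$
where the strict inequalities express the two better responses and the weak ones follow from monotonicity. This is impossible, so $x+y>W$. Every pair of updates thus has a positive total saving, which contradicts (\ref{zero}). \hfill$\Box$

\subsection{Comparison with Earlier Proofs}\label{comparison}

The classical proof of Theorem~\ref{hom} runs as follows. Put
$$\Phi(\X)=\sum_{m<n:\,X_m=X_n}S_{m,n}.$$
By symmetry, the terms that involve a given player add up to its congestion level, and the other terms do not depend on its choice. Each better response lowers the mover's congestion level, and so it lowers $\Phi$. Hence no state recurs.

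Summing the changes of $\Phi$ around a cycle gives (\ref{zero}), so the two proofs of Theorem~\ref{hom} rest on the same cancellation. They differ once payoffs are resource-specific. A better response can then raise $\Phi$, so a potential argument has to construct a correction term for each player. Identity (\ref{zero}) can be used unchanged. Table~\ref{tab} lists the ingredients of each proof.

\begin{table}[ht]
\caption{Ingredients of the convergence proofs on undirected graphs}\label{tab}
\centering\small
\begin{tabular}{p{2.3cm}p{3.9cm}p{4.5cm}}
\hline
\textbf{Proof} & \textbf{Homogeneous resources} & \textbf{Two resources}\\
\hline
\cite{law,atlsh} (unweighted) & Potential $\Phi$ & Paired updates; four classes of neighbors; parity analysis of runs\\
\hline
\cite{shs} & Total congestion as potential; three classes of players; 11 numbered equations & Thresholds defined in three cases, using continuity; quadratic potential; 15 numbered equations\\
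\hline
This paper & Identity (\ref{zero}) & Identity (\ref{zero}); paired updates; one chain of inequalities\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

On an undirected graph, the movers cannot save any congestion in total around a cycle of states. With homogeneous resources every better response saves some, and with two resources every pair of opposite better responses by one player does. These facts give both convergence theorems of \cite{shs} for all non-increasing payoff functions. The simplification over the proofs we know lies in the two-resource theorem and in the joint treatment. For homogeneous resources alone, the classical proof remains as simple as ours.

\section{Appendix}

Here we treat the two existence theorems of \cite{shs}. The matrix $S$ need not be symmetric, and the payoff functions may be player-specific and resource-specific.

\subsection{Directed Trees}

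The graph $D(S)$ is a \textbf{directed tree} if it becomes a tree when directions are ignored and opposite edges are merged. Induction on a leaf, with a shifted payoff function for its neighbor, comes from \cite{atlsh,shs}. Those proofs solve a smaller game, test the result, and may then have to solve a second smaller game. By examining the leaf first, we need only one.

\begin{theorem}[{\cite[Theorem 1]{shs}}]\label{tree}
If $D(S)$ is a directed tree, then the GCGWE has a pure Nash equilibrium.
\end{theorem}

\emph{Proof:} We use induction on $N$. A lone player simply takes its best resource. For $N\ge2$, let $\ell$ be a leaf and let $p$ be its neighbor.

Suppose that some $r\in\mathcal R_\ell\cap\mathcal R_p$ is a best resource for $\ell$ even when $p$ uses $r$. Then $f_\ell^r(S_{p,\ell})\ge f_\ell^s(0)$ for every $s\in\mathcal R_\ell\setminus\{r\}$. By monotonicity, $r$ is best for $\ell$ whatever $p$ does. Delete $\ell$ and replace $f_p^r(x)$ by $f_p^r(x+S_{\ell,p})$. The remaining players now have exactly the payoffs they would have with $\ell$ on $r$. An equilibrium of this smaller game, together with $X_\ell=r$, is therefore an equilibrium of the original game.

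Otherwise, delete $\ell$, take an equilibrium $\X$ of the remaining game, and put $\ell$ back on a resource that is best for it given $X_p$. By assumption this resource is not $X_p$. So the payoff of $p$ is unchanged, none of its alternatives has improved, and no other player is affected. The resulting state is an equilibrium. \hfill$\Box$

\medskip
The finite improvement property can fail on a tree, even on a single undirected edge. Two-player improvement cycles of this kind are due to Milchtaich \cite{mil}. For an explicit instance, take $N=2$, $R=3$, $S_{1,2}=S_{2,1}=1$, and
$$f_1^1(x)=f_2^3(x)=3-x,\quad f_1^2(x)=f_2^2(x)=1-x,\quad f_1^3(x)=f_2^1(x)=4-4x.$$
Along the cycle
$$(2,1)\to(1,1)\to(1,2)\to(3,2)\to(3,3)\to(2,3)\to(2,1),$$
the movers' payoffs change as $1\to2$, $0\to1$, $3\to4$, $1\to2$, $0\to1$, $3\to4$. So this is an improvement cycle.

\subsection{Directed Acyclic Graphs}

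The next result strengthens \cite[Theorem 2]{shs}. The idea is standard, and Apt, Simon and Wojtczak \cite{asw} prove an analogous result for coordination games.

\begin{theorem}\label{dag}
If $D(S)$ has no directed cycle, then the GCGWE has the finite improvement property, and hence a pure Nash equilibrium.
\end{theorem}

\emph{Proof:} Suppose there is an improvement cycle. As $D(S)$ is acyclic, some player $n$ who moves during the cycle receives no edge from any other player who moves. The payoff of $n$ then rises at each of its own updates and is unchanged by all the others. It cannot return to its initial value, which is a contradiction. \hfill$\Box$

\end{document}
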